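\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}{Corollary}[theorem]
\def\R{{\mathbb R}}
\newcommand{\xR}{{]}{-\infty},+\infty]}
\newcommand{\ps}{\smallbreak}
\newcommand{\proof}{\noindent{\bf Proof. }}
\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\del}{\partial}
\newcommand{\dom}{{\rm dom}\kern.15em}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ld}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar{x}}

\begin{document}

\begin{center}
{\large\sc Subdifferential Test for Optimality of a Set}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medbreak\noindent
\textbf{Abstract.}
The test of Jules and Lassonde uses subgradients to decide whether a given point minimizes a lower semicontinuous function on an open convex subset $U$ of a Banach space. We replace the point by a closed set $C$ and determine all pairs $(C,U)$, with $U$ open, for which the test is valid. When $U$ is the whole space, it is valid exactly for the convex sets with the drop property, bounded or not. For elementary subdifferentials we also show that the test requires no calculus rule: dense subdifferentiability is necessary and sufficient.

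\medbreak\noindent
\textbf{Keywords:} subdifferential, optimality criterion, Minty variational inequality, drop property, multidirectional mean value inequality.

\medbreak\noindent
\textbf{2020 Mathematics Subject Classification:} 49J52, 49K27, 46B20, 47H05.

\section{Introduction}

Inequalities of Minty type detect minimizers without any convexity or smoothness of the function. Jules and Lassonde \cite[Theorem 3.3]{JL14} proved the following for every subdifferential $\del$ obeying an exact Separation Principle:
{\it let $f$ be lower semicontinuous on a Banach space $X$, let $U$ be open and convex, and let $\xb\in U$. Then $\xb$ minimizes $f$ on $U$ if and only if $f(\xb)\le f(y)$ at each $y\in U$ where some $y^*\in\del f(y)$ satisfies $\la y^*,\xb-y\ra>0$.}
We call this the \emph{point test}. Lassonde \cite{Las14} then described all solutions of the associated Minty inequality.

Our purpose is to test whether a closed set $C\subset U$ is optimal, in the sense that $\inf f(C)=\inf f(U)$, by inspecting only the points $y$ where a subgradient satisfies $\inf\la y^*,C-y\ra>0$. We first produce such subgradients near any point from which $f$ grows towards $C$ in a stable way (Theorem \ref{link}). We then show that such points exist under a geometric condition on $(C,U)$ (Lemma \ref{mvi}). For $U=X$ this condition is the drop property. The two results give the test, in a quantitative form (Theorem \ref{main}). The geometric condition turns out to be necessary (Theorem \ref{converse}), and so does our hypothesis on elementary subdifferentials (Corollary \ref{dense}). An application to monotone absorption ends the note.

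The closest earlier results on sets are the multidirectional mean value inequalities \cite{CL94,ACL99,HI18,HIZ24}. The most recent subdifferential version known to us, \cite[Theorem 1.3]{HIZ24}, assumes a fuzzy sum rule and a bounded set $C$. Like its predecessors, it involves the uniform infimum $\sup_{\delta>0}\inf f(C+\delta B_X)$ in place of $\inf f(C)$. The two agree for compact $C$, but they can differ already for smooth functions and the unit ball of $\ell_2$. Indeed, let $f$ be a sum of smooth wells of depth $1$ centred at the points $(1+1/n)e_n$, with small supports missing the ball. Then $\inf f(C)=0$, while the uniform infimum is $-1=\inf f(X)$, so the uniform infimum does not reveal that $C$ is not optimal. Our test uses the true infimum and also applies to unbounded sets.

For elementary subdifferentials, Jules and Lassonde showed that dense subdifferentiability is equivalent to trustworthiness and to a weak$^*$ separation property \cite{JL10}, and that their optimality criterion is equivalent to a \emph{controlled} form of dense subdifferentiability \cite{JL13}. We prove that the control is automatic.

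\section{Drops and Subdifferential}

Throughout, $X\ne\{0\}$ is a real Banach space, $B(x,r)$ is a closed ball, $B_X=B(0,1)$, and $d_A$ is the distance to a set $A$. Functions $f:X\to\xR$ are proper and lower semicontinuous, and
$f'(x;v):=\liminf_{t\searrow0}(f(x+tv)-f(x))/t$.

A \emph{subdifferential} assigns to each $f$ an operator $\del f\subset\dom f\times X^*$. We require that it be the usual one for convex $f$, that $\del(f-x^*)=\del f-x^*$ for $x^*\in X^*$, and that $0\in\del f(x)$ at each local minimizer $x\in\dom f$. We consider two further kinds of assumption. The first is a fuzzy sum rule:
\ps
(S) If $\varphi$ is convex and Lipschitz and $f+\varphi$ has a local minimum at $x\in\dom f$, then for each $\eps>0$ there are $(y,y^*)\in\del f$ and $(z,z^*)\in\del\varphi$ such that $\|y-x\|$, $\|z-x\|$, $|f(y)-f(x)|$ and $\|y^*+z^*\|$ are at most $\eps$.
\ps\noindent
The Separation Principle of \cite{JL14} gives (S) with $\eps=0$. For the second kind, let $\del_F$ be the Fr\'echet subdifferential, and call $\del$ \emph{elementary} if:
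\ps
(E1) $\del g(z)\subset\alpha\,\del f(y)$ whenever $z\in\dom g$, $y\in\dom f$, $\alpha>0$ and $g(z+h)-g(z)\le f(y+\alpha h)-f(y)$ for all small $h$;
\ps
(E2) $\la y^*,v\ra\le f'(y;v)$ for all $(y,y^*)\in\del f$ and $v\in X$;
\ps
(E3) either $\del f\subset\del_Ff$ for all $f$, or $\del_Ff\subset\del f$ for all $f$.
\ps\noindent
We say that $\del$ is \emph{densely defined} if for all $f$ and $x\in\dom f$ there are $(x_n,x_n^*)\in\del f$ with $x_n\to x$ and $f(x_n)\to f(x)$. Finally, $\del$ is \emph{admissible} if it satisfies (S), or if it is elementary and densely defined.
\ps
\textit{Examples.} The Clarke subdifferential satisfies (S) on every Banach space. The proximal, Fr\'echet, Hadamard and G\^ateaux subdifferentials are elementary. The Fr\'echet subdifferential is densely defined on Asplund spaces \cite{Fab89}, hence on reflexive spaces.
\medbreak

Let $C$ be nonempty, closed and convex. The \emph{drop} and the cone at $x$ are the convex sets
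\[
[x,C]:=\{(1-t)x+tc: t\in[0,1],\ c\in C\},\qquad K(x):=\R_+(C-x).
\]
Note that $y\in[x,C]$ implies $[y,C]\subset[x,C]$, and that
\begin{equation}\label{dist}
d_C((1-t)x+tc)\le(1-t)d_C(x)\qquad(t\in[0,1],\ c\in C).
\end{equation}
Following Rolewicz \cite{Rol87}, a \emph{stream} is a sequence $(x_n)$ in $X\setminus C$ with $x_{n+1}\in[x_n,C]$ for all $n$. Subsequences of streams are streams. We call $(C,U)$ a \emph{drop pair} if $C$ is nonempty, closed and convex, $U\supsetneq C$ is open, and
\ps
(D1) $[u,C]\subset U$ for every $u\in U$;
\ps
(D2) every stream in $U$ has a subsequence that converges in $X$.
\ps
\textit{Examples.} If $C$ is compact, so are the drops, and (D2) is automatic. A closed convex set $C\ne\emptyset,X$ has the \emph{drop property} if every nonempty closed set $A$ missing $C$ contains a point $a$ with $[a,C]\cap A=\{a\}$. This holds exactly when $(C,X)$ is a drop pair \cite{Rol87,KR91}, and then so is $(C,U)$ for every open convex $U\supset C$. The ball $B_X$ has the drop property exactly when $X$ is reflexive and its norm is Kadec--Klee, that is, weak and norm convergence of sequences agree on the sphere \cite{Mon87}. Unbounded examples are described in \cite{KR91,Lin92}.
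\medbreak

For $U=X$, items (i) and (iii) below are known \cite{KR91,Lin92}. We adapt the arguments to drop pairs. Put $\sigma(q):=\sup\la q,C\ra$ for $q\in X^*$.

\begin{lemma}\label{geo}
Let $(C,U)$ be a drop pair and let $x\in U\setminus C$.\ps
{\rm(i)} If $\la q,x\ra>\sigma(q)$, then every sequence $(c_n)$ in $C$ with $\la q,c_n\ra\to\sigma(q)$ has a convergent subsequence.\ps
{\rm(ii)} There is $p\in X^*$ with $\la p,c-y\ra\ge\|c-y\|$ for all $c\in C$ and $y\in B(x,d_C(x)/2)$.\ps
{\rm(iii)} Either $C$ is compact or $X$ is reflexive.
\end{lemma}
\proof
(i) Otherwise we may assume that $\|c_n-c_m\|\ge4\eps>0$ for $n\ne m$. Let $x_0=x$, and suppose $x_0,\dots,x_k$ are chosen with $\la q,x_k\ra>\sigma(q)$. The points $(x_k+c_n)/2$ are $2\eps$-separated. Hence, for $n$ large, $x_{k+1}:=(x_k+c_n)/2$ is at distance at least $\eps$ from $x_0,\dots,x_k$ and satisfies $\la q,x_{k+1}\ra>\sigma(q)$. We obtain an $\eps$-separated stream in $U$, contrary to (D2).
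\ps
(ii) Let $d=d_C(x)$. By separation there is $q$ with $\|q\|=1$ and $\la q,x\ra\ge\sigma(q)+d$. Consider the slices $S(q,\alpha):=\{c\in C:\la q,c\ra\ge\sigma(q)-\alpha\}$. By (i), there are $\alpha\in{]}0,d]$ and $M>0$ with $S(q,2\alpha)\subset B(x,M)$. Fix $c_0\in S(q,\alpha)$.

Given $c\in C$, let $s=\la q,x-c\ra\ge d$. Since $\la q,c_0-c\ra\le s$, the point $c_0+(\alpha/s)(c-c_0)$ lies in $S(q,2\alpha)$. Therefore $\|c-c_0\|\le2Ms/\alpha$ and $\|c-x\|\le3Ms/\alpha$. For $y\in B(x,d/2)$ we have $\la q,y-c\ra\ge s/2$ and $\|c-y\|\le2\|c-x\|$. So $p=-(12M/\alpha)q$ works.
\ps
(iii) Suppose that $(c_n)\subset C$ has no convergent subsequence. We first show that $C$ has an interior point. Fix a closed ball $B_0\subset U$ of positive radius. Choose inductively $h_n(z)=(1-t_n)z+t_nc_n$, with $t_n\in{]}0,1[$ so close to $1$ that $G_n:=h_n\circ\dots\circ h_1$ maps $B_0$ into $B(c_n,1/n)$. For $z\in B_0$, the sequence $(G_n(z))$ lies in $U$ and has no convergent subsequence. By (D2) it is not a stream, so it meets $C$. Thus $B_0\subset\bigcup_nG_n^{-1}(C)$, and Baire's theorem gives the claim. After a translation we may assume that $rB_X\subset C$ for some $r>0$, so that $\sigma\ge r\|\cdot\|$.

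Next, we show that the convex subdifferential $\del\sigma(q)\subset X^{**}$ satisfies
\begin{equation}\label{face}
\la q,x\ra>\sigma(q)\ \Longrightarrow\ \del\sigma(q)\subset X.
\end{equation}
By (i), $P:=S(q,0)$ is nonempty and compact, and each set $P+\eps B_X$ contains a slice $S(q,\alpha)$ with $\alpha>0$. An element $z\in\del\sigma(q)$ lies in the weak$^*$ closure of $C$ and satisfies $\la z,q\ra=\sigma(q)$, so it lies in the weak$^*$ closure of each such slice. Hence $z\in P+\eps B_{X^{**}}$ for all $\eps>0$, that is, $z\in P$.

We finish with an argument of Bishop--Phelps type. The function $m(z):=\sup\{\la z,q\ra:\sigma(q)\le1\}$ is $(1/r)$-Lipschitz on $X^{**}$, and $m(x)>1$. Let $z\in X^{**}$ satisfy $2\|z-x\|<r(m(x)-1)$. Then $m(z)>1$. Put $z_0=z/m(z)$, so that $\Phi:=\sigma-z_0\ge0$ on $X^*$. Choose $q_k$ with $\sigma(q_k)\le1$ and $\la z_0,q_k\ra\to1$. Then $\Phi(q_k)\to0$. Ekeland's principle \cite{Eke74} and the convex sum rule give $q_k'\in X^*$ and $z_k\in\del\sigma(q_k')$, $k\ge1$, with
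\[
\|q_k'-q_k\|\to0,\qquad\Phi(q_k')\to0,\qquad\|z_k-z_0\|\to0.
\]
It follows that $\sigma(q_k')\to1$, whereas
\[
\liminf_k\la q_k',x\ra\ge m(z)-\|z-x\|/r\ge m(x)-2\|z-x\|/r>1.
\]
By (\ref{face}), $z_k\in X$ for large $k$, so $z\in X$. Thus $X$ contains a ball of $X^{**}$ and is reflexive.
\cqfd

The next two statements produce subgradients. The first is modelled on the use of exact inf-convolutions in \cite{JL10,JL13}. We minimize over homotheties rather than translations, and this is what controls the subgradient in the moving directions $c-y_n$.

\begin{proposition}\label{compact}
Let $\del$ be elementary and densely defined, $C$ be nonempty, compact and convex, $a\in\dom f$, $\kappa_0\in\R$ and $\tau\in{]}0,1[$. Assume that
\[
f(a+t(c-a))\ge f(a)+\kappa_0t\qquad\mbox{for all }(t,c)\in[0,\tau]\times C.
\]
Then there are $(y_n,y_n^*)\in\del f$ with $y_n\to a$, $f(y_n)\to f(a)$ and $\liminf_n\,\inf\la y_n^*,C-y_n\ra\ge\kappa_0$.
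\end{proposition}
\proof
By a diagonal argument, it is enough to reach the conclusion with any $\kappa<\kappa_0$ in place of $\kappa_0$. Define
\[
g(z):=\min\{f((1-t)z+tc)-\kappa t:(t,c)\in[0,\tau]\times C\}.
\]
By compactness the minimum is attained and $g$ is lower semicontinuous. Also $g(a)=f(a)$. Take $(z_n,z_n^*)\in\del g$ with $z_n\to a$ and $g(z_n)\to f(a)$. Let $(t_n,c_n)$ realize $g(z_n)$ and put $y_n=(1-t_n)z_n+t_nc_n$. We may assume that $(t_n,c_n)\to(\bar t,\bar c)$. Then
\[
f(a)+(\kappa_0-\kappa)\bar t\le f(a+\bar t(\bar c-a))-\kappa\bar t\le\lim_n g(z_n)=f(a),
\]
so $\bar t=0$. Hence $y_n\to a$ and $f(y_n)=g(z_n)+\kappa t_n\to f(a)$, and we may assume $t_n<\tau$. Since $g(z_n+h)-g(z_n)\le f(y_n+(1-t_n)h)-f(y_n)$ for all $h$, (E1) gives $y_n^*:=z_n^*/(1-t_n)\in\del f(y_n)$.

Fix $n$ and $c\in C$. For small $s>0$ set
\[
t'=t_n+s(1-t_n),\qquad c'=\frac{(1-s)t_nc_n+sc}{t'},\qquad z'=z_n+\frac{s\,(y_n-c)}{(1-s)(1-t_n)}.
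\]
Then $t'\le\tau$, $c'\in C$ and $(1-t')z'+t'c'=y_n$. Therefore
\[
g(z')\le f(y_n)-\kappa t'=g(z_n)-\kappa s(1-t_n).
\]
Letting $s\searrow0$ and using (E2), we get $\la z_n^*,y_n-c\ra\le-\kappa(1-t_n)^2$. Thus $\inf\la y_n^*,C-y_n\ra\ge\kappa(1-t_n)\to\kappa$.
\cqfd

The second statement is routine under (S). In the other case, its proof borrows an attainment argument from the theory of nearest points \cite{BF89}.

\begin{lemma}\label{fermat}
Assume that $\del$ satisfies {\rm(S)}, or that $X$ is reflexive and $\del$ is elementary and densely defined. Let $a\in\dom f$, let $f$ be bounded below on $B(a,\rho)$, and let $\psi:X\to\R$ be convex and Lipschitz with
\begin{equation}\label{gap}
(f+\psi)(a)<\inf\{(f+\psi)(y):\rho/2\le\|y-a\|\le\rho\}.
\end{equation}
Then for each $\eps>0$ there is $(y,y^*)\in\del f$ with $\|y-a\|<\rho/2$, $(f+\psi)(y)\le(f+\psi)(a)+\eps$ and
\begin{equation}\label{approx}
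\la y^*,w-y\ra\ge\psi(y)-\psi(w)-\eps\|w-y\|-\eps\qquad\mbox{for all }w\in X.
\end{equation}
\end{lemma}
\proof
We may take $\eps$ smaller than the gap in (\ref{gap}).
\ps
\textit{Case of {\rm(S)}.} Ekeland's principle gives $x\in B(a,\rho)$ with $(f+\psi)(x)\le(f+\psi)(a)$ which minimizes $f+\varphi$ on $B(a,\rho)$, where $\varphi=\psi+(\eps/2)\|\cdot-x\|$. By (\ref{gap}), $\|x-a\|<\rho/2$. Let $L$ be a Lipschitz constant of $\varphi$ and apply (S) at $x$ with tolerance $\eps'$. The resulting pair $(y,y^*)$ satisfies
\[
\la y^*,w-y\ra\ge-\la z^*,w-y\ra-\eps'\|w-y\|\ge\varphi(y)-\varphi(w)-4L\eps'-\eps'\|w-y\|.
\]
For $\eps'$ small it has all the required properties.
\ps
\textit{Reflexive case.} By (E3) we may assume $\del\subset\del_F$, since otherwise it suffices to prove the lemma for $\del_F$. By Troyanski's theorem \cite{Tro71}, $X$ has an equivalent Kadec--Klee norm $|\cdot|\le\|\cdot\|$. Let $\varphi=\psi+\eps|\cdot-a|$, with Lipschitz constant $L$. The function
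\[
g(z):=\inf\{f(y)+\varphi(y-z):y\in B(a,\rho)\}
\]
is finite and $L$-Lipschitz. Pick $(z,z^*)\in\del g$ with $2L\|z\|\le\eps$. Pick $y_n\in B(a,\rho)$, weakly convergent to some $y$, with $f(y_n)+\varphi(y_n-z)\le g(z)+1/n^2$. For any $w\in X$, convexity of $\varphi$ gives
\[
g\Big(z+\frac{y_n-w}{n}\Big)\le g(z)+\frac1{n^2}+\frac{\varphi(w-z)-\varphi(y_n-z)}{n}.
\]
As $z^*$ is a Fr\'echet subgradient, it follows that
\begin{equation}\label{lims}
\limsup_n\varphi(y_n-z)\le\varphi(w-z)+\la z^*,w-y\ra.
\end{equation}
Take $w=y$. Both summands of $\varphi$ are weakly lower semicontinuous, so $|y_n-z-a|\to|y-z-a|$, whence $y_n\to y$ in norm. Thus $g(z)=f(y)+\varphi(y-z)$, and (\ref{lims}) yields (\ref{approx}) with $y^*=z^*$. Moreover,
\[
(f+\psi)(y)\le g(z)+L\|z\|\le(f+\psi)(a)+2L\|z\|\le(f+\psi)(a)+\eps,
\]
so $\|y-a\|<\rho/2$. Consequently $g(z+h)-g(z)\le f(y+h)-f(y)$ for small $h$, and $z^*\in\del f(y)$ by (E1).
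\cqfd

The role of a positive directional derivative will be played by the following notion. A point $a\in\dom F\setminus C$ is an \emph{ascent point} of a function $F$ (towards $C$) if there is $\delta>0$ such that
\begin{equation}\label{ascent}
F(a+v)\ge F(a)+\delta\|v\|\quad\mbox{whenever }\|v\|\le\delta\mbox{ and }d_{K(a)}(v)<\delta\|v\|.
\end{equation}
Growth is thus required on a cone wider than $K(a)$.

\begin{theorem}\label{link}
Let $\del$ be admissible, $(C,U)$ be a drop pair, $\ld\ge0$, and let $a\in U$ be an ascent point of $F:=f+\ld d_C$. Then for each $\eps>0$ there is $(y,y^*)\in\del f$ with
\[
\|y-a\|<\eps,\qquad F(y)<F(a)+\eps,\qquad\inf\la y^*,C-y\ra>\ld d_C(y).
\]
\end{theorem}
\proof
Let $\delta$ be as in (\ref{ascent}) and $d=d_C(a)>0$.

Suppose first that $C$ is compact and $\del$ is elementary and densely defined. Choose $\tau\in{]}0,1[$ with $\tau\|c-a\|\le\delta$ on $C$. By (\ref{ascent}) and (\ref{dist}), the hypothesis of Proposition \ref{compact} holds with $\kappa_0=(\ld+\delta)d$. Since $\ld d_C(y_n)\to\ld d<\kappa_0$, the pair $(y_n,y_n^*)$ it provides works for large $n$.

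In all other cases Lemma \ref{fermat} is available, by Lemma \ref{geo}(iii). Take $p$ from Lemma \ref{geo}(ii) at the point $a$. Take $0<\rho\le\min\{\delta,d/2,\eps,\eps/\delta\}$ with $F\ge F(a)-1$ on $B(a,\rho)$. Set
\[
\eta=\frac{\delta}{2\|p\|},\qquad M=\frac{2(1+\delta\rho)}{\delta\rho},\qquad
\psi(y)=\ld d_C(y)-\eta\la p,y-a\ra+Md_{K(a)}(y-a).
\]
Then $(f+\psi)(a)=F(a)$. Let $\rho/2\le\|v\|\le\rho$. If $d_{K(a)}(v)<\delta\|v\|$, then (\ref{ascent}) gives $(f+\psi)(a+v)\ge F(a)+\delta\rho/4$. If not, then
\[
(f+\psi)(a+v)\ge F(a)-1-\delta\rho/2+M\delta\rho/2=F(a)+\delta\rho/2.
\]
So (\ref{gap}) holds. Let $(y,y^*)$ be given by Lemma \ref{fermat} with a tolerance $\eps'<\min\{\eta,\eps/2\}$. Then $\|y-a\|<\eps$ and $F(y)\le F(a)+\eps'+\delta\rho/2<F(a)+\eps$. For $c\in C$ we have $c-a\in K(a)$, hence
\[
\psi(y)-\psi(c)\ge\ld d_C(y)+\eta\la p,c-y\ra\ge\ld d_C(y)+\eta\|c-y\|.
\]
Since $\|c-y\|\ge d/2$, (\ref{approx}) gives $\inf\la y^*,C-y\ra\ge\ld d_C(y)+(\eta-\eps')d/2-\eps'$. This exceeds $\ld d_C(y)$ when $\eps'$ is small.
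\cqfd

\noindent
{\em Remark.} Under (S) and for bounded $C$, Theorem \ref{link} is a variant of Subbotin's theorem \cite{Sub93} and of \cite[Proposition 3.3]{HIZ24}. The latter also uses penalization by the distance to a cone.

\section{First-Order Tests for Optimality of a Set}

It remains to find ascent points. The drop property, applied to a sublevel set, gives information only inside a drop and gives no rate of growth. To get (\ref{ascent}) we let a sequence stray slightly from the successive drops, and then show that a true stream runs alongside it. Step 1 below is a maximality argument in the manner of Dane\v s \cite{Dan72}.

\begin{lemma}\label{mvi}
Let $(C,U)$ be a drop pair and $F:X\to\xR$ be lower semicontinuous. If $\inf F(U)<\mu<\inf F(C)$, then $F$ has an ascent point $a\in U$ with $F(a)<\mu$.
\end{lemma}
\proof
Assume there is no such point.
\ps
\textit{Step 1. If $F(x)<\mu$, $r>0$ and $B(x,r)\subset U$, then there are $t\in[0,1[$, $c\in C$ and an interior point $x'$ of $(1-t)B(x,r)+tc$ such that $F(x')<\mu$ and $\|x'-x\|=d_C(x)/2$.}

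Note that $x\notin C$. Let $\rho=d_C(x)/2$ and let $p$ be given by Lemma \ref{geo}(ii). Choose $\theta>0$ with $\theta\|p\|\rho<\beta:=\min\{\mu-F(x),r/4,\rho/2\}$. The set
\[
S:=\big\{y\in B(x,\rho):\ F(y)\le F(x)+\theta\la p,y-x\ra,\ \ d_{[x,C]}(y)\le\theta\la p,y-x\ra\big\}
\]
is closed and bounded and contains $x$. If $y\in S$, then $F(y)<\mu$ and $\|y-(1-t)x-tc\|<\beta$ for some $t\in[0,1]$ and $c\in C$. Here $2\rho t\le t\|c-x\|<3\rho/2$, so $t<3/4$ and $\beta<(1-t)r$. Thus $y$ is interior to $(1-t)B(x,r)+tc$, which is contained in $U$ by (D1). It therefore suffices to find a point of $S$ at distance $\rho$ from $x$.

Ekeland's principle for $-p$ on $S$ gives $a\in S$ with
\begin{equation}\label{max}
\la p,y-a\ra\le\|y-a\|/4\qquad\mbox{for all }y\in S.
\end{equation}
Suppose that $\|a-x\|<\rho$. Choose $\delta>0$ with
\[
\delta\le\min\{\theta/2,\ \rho/2,\ \rho-\|a-x\|\}\quad\mbox{and}\quad\delta(1+\|p\|)\le1/2.
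\]
Let $\|v\|\le\delta$ and $d_{K(a)}(v)<\delta\|v\|$. Write $v=s(c-a)+e$ with $s\ge0$, $c\in C$ and $\|e\|<\delta\|v\|$. From $s\rho\le s\|c-a\|\le2\delta$ we get $s\le1$. Moreover,
\[
\la p,v\ra\ge s\|c-a\|-\|p\|\|e\|\ge\|v\|-(1+\|p\|)\|e\|\ge\|v\|/2,
\]
so $a+v\notin S$ by (\ref{max}). Yet $a+v\in B(x,\rho)$, and convexity of $d_{[x,C]}$ gives
\[
d_{[x,C]}(a+v)\le(1-s)d_{[x,C]}(a)+\|e\|\le\theta\la p,a-x\ra+\theta\|v\|/2\le\theta\la p,a+v-x\ra.
\]
Hence $a+v$ violates the remaining condition defining $S$:
\[
F(a+v)>F(x)+\theta\la p,a+v-x\ra\ge F(a)+\theta\la p,v\ra\ge F(a)+\delta\|v\|.
\]
So $a\in U$ is an ascent point with $F(a)<\mu$, which we excluded. Thus $\|a-x\|=\rho$.
\ps
\textit{Step 2. Construction of a stream.} Iterating Step 1, we obtain balls $B_n=B(x_n,r_n)\subset U\setminus C$ and homotheties $h_n(z)=(1-t_n)z+t_nc_n$, with $t_n\in[0,1[$ and $c_n\in C$, such that
\begin{equation}\label{steps}
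F(x_n)<\mu,\qquad\|x_{n+1}-x_n\|=d_C(x_n)/2,\qquad B_{n+1}\subset h_n(B_n).
\end{equation}
Let $G_0$ be the identity and $G_n=h_{n-1}\circ\dots\circ h_0$. For $n\ge1$ the radius $r_n$ is chosen after $G_n$, so we may arrange that the ball $G_n^{-1}(B_n)$ has radius at most $1/n$. In particular $r_n\to0$. The closed balls $G_n^{-1}(B_n)$ decrease, so they have a common point $b_0$. Then $b_n:=G_n(b_0)\in B_n$ and $b_{n+1}=h_n(b_n)$. Hence $(b_n)$ is a stream in $U$, and $\|b_n-x_n\|\to0$.
\ps
\textit{Step 3. Conclusion.} By (D2), a subsequence $b_{n_k}$ converges to some $b$. Then $x_{n_k}\to b$, so $F(b)\le\mu$ and $d:=d_C(b)>0$.

We check that $b\in U$. Take $r>0$ with $B(b_0,r)\subset U$. Since $b_n\in[b_0,C]$, (D1) and (\ref{dist}) show that $U$ contains the ball of centre $b_n$ and radius $r\,d_C(b_n)/d_C(b_0)$. For $n=n_k$ large, this ball contains $b$.

Take $p$ from Lemma \ref{geo}(ii) at $b$ and let $\ell=\la p,\cdot-b\ra$, so that $\ell(c)\ge\|c-b\|\ge d$ on $C$. We have
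\[
\ell(b_{n+1})=(1-t_n)\ell(b_n)+t_n\ell(c_n)\ge\min\{\ell(b_n),d\}.
\]
As $\ell(b_{n_k})\to0$, this forces $\ell(b_n)\le0$ for all $n$. The same identity then gives $t_n\|c_n-b\|\le t_n\ell(c_n)\le|\ell(b_n)|$. Therefore
\[
\|b_{n+1}-b\|\le\|b_n-b\|+t_n\|c_n-b\|\le(1+\|p\|)\|b_n-b\|.
\]
Hence $b_{n_k+1}\to b$ and $\|x_{n_k+1}-x_{n_k}\|\to0$. By (\ref{steps}), this distance tends to $d/2>0$, a contradiction.
\cqfd

We can now state the test. For $C=\{\xb\}$, $U$ convex and $\ld=0$, it is the point test.

\begin{theorem}\label{main}
Let $X$ be a Banach space, $\del$ be an admissible subdifferential, $(C,U)$ be a drop pair, $f:X\to\xR$ be lower semicontinuous and $\ld\ge0$. The following are equivalent:\ps
{\rm(a)} $\inf f(C)\le f(y)+\ld d_C(y)$ for all $y\in U$;\ps
{\rm(b)} $\inf f(C)\le f(y)+\ld d_C(y)$ for all $y\in U$ at which some $y^*\in\del f(y)$ satisfies $\inf\la y^*,C-y\ra>\ld d_C(y)$.
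\end{theorem}
\proof
Only (b)$\Rightarrow$(a) needs proof. Let $F=f+\ld d_C$. If (a) fails, there is $\mu$ with $\inf F(U)<\mu<\inf F(C)=\inf f(C)$. Lemma \ref{mvi} gives an ascent point $a\in U$ with $F(a)<\mu$. Choose $\eps>0$ with $B(a,\eps)\subset U$ and $F(a)+\eps<\mu$. The pair $(y,y^*)$ given by Theorem \ref{link} then violates (b).
\cqfd

Taking $\ld=0$, we obtain a sufficient condition of Minty type.

\begin{cor}\label{minty}
Let $\del$ be admissible and $(C,U)$ be a drop pair. For every lower semicontinuous $f$,
\begin{equation}\label{suff}
\inf\la y^*,C-y\ra\le0\ \ \mbox{for all }y\in U,\ y^*\in\del f(y)
\quad\Longrightarrow\quad\inf f(C)=\inf f(U).
\end{equation}
\end{cor}

For elementary subdifferentials, the hypothesis on $\del$ cannot be weakened, even when $C$ is a point.

\begin{cor}\label{dense}
For an elementary subdifferential $\del$ on $X$, the following are equivalent:\ps
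{\rm(i)} $\del$ is densely defined;\ps
{\rm(ii)} for all $f$ and $\xb\in\dom f$ there are $(y_n,y_n^*)\in\del f$ with $y_n\to\xb$, $f(y_n)\to f(\xb)$ and $\limsup_n\la y_n^*,y_n-\xb\ra\le0$;\ps
{\rm(iii)} the point test holds for all $f$, all open convex $U$ and all $\xb\in U$.
\end{cor}
\proof
Proposition \ref{compact} with $a=\xb$, $C=\{\xb\}$ and $\kappa_0=0$ gives (i)$\Rightarrow$(ii), and the converse is trivial. Theorem \ref{main} gives (i)$\Rightarrow$(iii). Assume (iii) and let $\xb\in\dom f$. If $\xb$ is a local minimizer, then $0\in\del f(\xb)$. If not, the test on small open balls gives $y_n\to\xb$ with $\del f(y_n)\ne\emptyset$ and $f(y_n)<f(\xb)$. Then $f(y_n)\to f(\xb)$ by lower semicontinuity.
\cqfd

\noindent
{\em Remark.} For $\del_F$, both (i) and (S) mean that $X$ is Asplund \cite{Fab89}, so the corollary brings nothing new in that case. For the Hadamard and G\^ateaux subdifferentials, we do not know whether (i) implies (S).
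\medbreak

The hypothesis on $(C,U)$ cannot be weakened either.

\begin{theorem}\label{converse}
Let $\del$ be admissible, and either elementary or contained in the Clarke subdifferential. Let $C$ be any nonempty closed set and $U\supsetneq C$ any open set. The following are equivalent:\ps
{\rm(i)} $(C,U)$ is a drop pair;\ps
{\rm(ii)} for $\ld=0$ and every $f$, assertions {\rm(a)} and {\rm(b)} of Theorem \ref{main} are equivalent;\ps
{\rm(iii)} implication {\rm(\ref{suff})} holds for every $f$.
\end{theorem}
\proof
Theorem \ref{main} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate. Assume that (i) fails. We construct a closed set $A$, meeting $U$ and missing $C$, whose indicator function $f$ satisfies the premise of (\ref{suff}). Since $\inf f(U)=0$ and $\inf f(C)=+\infty$, this refutes (iii).
\ps
\textit{Case 1: $[u,c]\not\subset U$ for some $u\in U$ and $c\in C$.} Let $w$ be the first point outside $U$ on the way from $u$ to $c$. Choose $u'\in[u,w[$ so close to $w$ that $A=[u',w]$ misses $C$. If $y\in A\cap U$, then $c-y$ is a positive multiple of $w-y$. As $f$ is convex, $\la y^*,c-y\ra\le0$ for all $y^*\in\del f(y)$.
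\ps
\textit{Case 2: Case 1 does not occur and $C$ is not convex.} Take $A=\{x\}$, where $x\notin C$ lies between two points of $C$. Then $x\in U$, and $\inf\la y^*,C-x\ra\le0$ for every $y^*\in X^*$.
\ps
\textit{Case 3: $C$ is convex, {\rm(D1)} holds, and a stream $(x_n)$ in $U$ has no convergent subsequence.}
Let $T_n$ be the convex hull of $x_n,x_{n+1},x_{n+2}$. It lies in $[x_0,C]\subset U$. We claim that, after passing to a subsequence of the stream, the family $(T_n)$ is locally finite and $(\ell(x_n))$ is strictly increasing for some linear form $\ell$, possibly discontinuous.

If $(x_n)$ is unbounded, the uniform boundedness principle gives $\ell\in X^*$ and a subsequence with $\ell(x_{n+1})\ge\ell(x_n)+1$, and the claim follows. Otherwise, we may assume that $\|x_n\|\le M$ and that $(x_n)$ is $3\eps$-separated. Only finitely many terms can then lie within $\eps$ of a given finite-dimensional subspace. So we may further assume that $d_{E_n}(x_n)\ge\eps$, where $E_n$ is the span of $x_0,\dots,x_{n-1}$. The $x_n$ are now linearly independent, and we take $\ell(x_n)=n$. For a convex combination $z=\alpha_0x_n+\alpha_1x_{n+1}+\alpha_2x_{n+2}$,
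\[
d_{E_n}(z)\ge\max\{\alpha_2\eps,\ \alpha_1\eps-\alpha_2M,\ \alpha_0\eps-(\alpha_1+\alpha_2)M\}.
\]
The right side is continuous and positive on the simplex, so it has a positive lower bound independent of $n$. Since $T_m\subset E_n$ for $m\le n-3$, the claim is proved.

We shall use the following observation:
\begin{equation}\label{order}
w'\in[w,C]\setminus C,\ \ y\in[w,w']\quad\Longrightarrow\quad y\notin C,\ \ w'\in[y,C],\ \ w'-w\in K(y).
\end{equation}
It holds because $w,y,w',c$ lie in this order on a segment, for some $c\in C$ with $c\ne w'$.

If $\del$ is elementary, let $A=\bigcup_n[x_n,x_{n+1}]$. This set is closed, and it misses $C$ by (\ref{order}). Each $y\in A$ lies in some $[x_n,x_{n+1}[$. The vector $v=x_{n+1}-x_n$ is a nonzero element of $K(y)$ with $f'(y;v)=0$. So (E2) gives $\inf\la y^*,C-y\ra\le0$ for all $y^*\in\del f(y)$.

If $\del$ is contained in the Clarke subdifferential, we round off the corners. For integers $n\ge0$ and $s\in[0,1]$, put
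\[
w=x_{n+1}-\tfrac{1-s}2(x_{n+1}-x_n),\quad w'=x_{n+1}+\tfrac s2(x_{n+2}-x_{n+1}),\quad\gamma(n+s)=(1-s)w+sw'.
\]
This defines a $C^1$ curve on $[0,\infty[$ with $\gamma(n+s)\in T_n$ and
\[
\gamma'(n+s)=(1-s)(x_{n+1}-x_n)+s(x_{n+2}-x_{n+1})=2(w'-w).
\]
The function $\ell\circ\gamma$ is piecewise polynomial with derivative $\ell(\gamma')>0$. So $\gamma$ is injective and $\gamma'$ never vanishes. By local finiteness, $\gamma$ is a homeomorphism onto a closed set $A$. By (\ref{order}), $w'\notin C$ and $w'\in[x_{n+1},C]\subset[w,C]$. Using (\ref{order}) again, we see that $A$ misses $C$ and that $\gamma'(\tau)\in K(\gamma(\tau))$ for all $\tau\ge0$.

Let $y=\gamma(\tau)$. If $\gamma(\tau_k)\to y$ and $t_k\searrow0$, then $\tau_k\to\tau$ and $(\gamma(\tau_k+t_k)-\gamma(\tau_k))/t_k\to\gamma'(\tau)$. Thus $\gamma'(\tau)$ belongs to the Clarke tangent cone of $A$ at $y$. Hence every $y^*\in\del f(y)$ satisfies $\la y^*,\gamma'(\tau)\ra\le0$, and so $\inf\la y^*,C-y\ra\le0$.
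\cqfd

With $C=B_X$ and $U=X$, the result of \cite{Mon87} recalled above gives:

\begin{cor}
Let $\del$ be the Clarke subdifferential. The space $X$ is reflexive with a Kadec--Klee norm if and only if $\inf f(B_X)=\inf f(X)$ for every lower semicontinuous $f$ such that $\la y^*,y\ra\ge-\|y^*\|$ for all $(y,y^*)\in\del f$.
\end{cor}

Finally, Jules and Lassonde deduced from their test that $\del f$ is monotone absorbing: it contains each pair $(x,x^*)$ such that $\la y^*-x^*,y-x\ra\ge0$ for all $(y,y^*)\in\del f$. We may now let $x$ vary with $(y,y^*)$. For convex $f$ and weakly compact convex $C$, the corresponding statement is part of Simons' strong maximality of the subdifferential \cite{Sim08}.

\begin{theorem}
Let $\del$ be admissible, $f:X\to\xR$ be lower semicontinuous, $C$ have the drop property and $x^*\in X^*$. Assume that for each $(y,y^*)\in\del f$ there is $c\in C$ with $\la y^*-x^*,y-c\ra\ge0$. Then $f-x^*$ has the same infimum on $C$ as on $X$. If it attains this infimum on $C$, as it does when $C$ is compact, then $x^*\in\del f(c)$ for some $c\in C$.
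\end{theorem}
\proof
Since $\del(f-x^*)=\del f-x^*$, the function $f-x^*$ satisfies the premise of (\ref{suff}) with $U=X$. Corollary \ref{minty} gives the first assertion. A minimizer $c$ of $f-x^*$ on $C$ is then a global minimizer, so $0\in\del f(c)-x^*$.
\cqfd

\end{document}
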